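# Order Barriers for Residual-Based Error Correction of Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much accuracy a fixed number of linear solves can add to a neural operator prediction. The residual-based correction of Cao, O'Leary-Roseberry, Jha, Oden and Ghattas spends one solve on a Newton step and squares the error. We prove that this order cannot be improved for their two-dimensional reaction–diffusion model. At almost every parameter under the prior, no scheme with one linear solve has order greater than two. This holds even if the scheme solves a coupled system of any size, post-processes the result, and knows finitely many coefficients of the exact solution. For periodic semilinear elliptic and parabolic equations in at least two variables, we show that the best order of a translation-invariant corrector with $k$ linear solves is exactly $2^k$. For observations in the elliptic case, with a predicted adjoint, it is exactly $2^{k+1}$. In one dimension there is no barrier, and one linear solve can deliver any order.

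## 1. Introduction

Sampling a posterior distribution governed by a nonlinear partial differential equation (PDE) requires solutions at a great many parameters. Neural operators supply approximate solutions cheaply, but their accuracy tends to stall during training. Cao, O'Leary-Roseberry, Jha, Oden and Ghattas [1] proposed following each prediction by one linear problem built from the PDE residual. This is a Newton step, so an error of size $\varepsilon$ becomes an error of size $\varepsilon^2$. The linear solve then dominates the cost of each likelihood evaluation.

It is natural to ask whether this solve is put to its best use. Its coefficients could involve the residual and higher derivatives of the nonlinearity. It could be a larger coupled system, and its solution could be passed through a second network. For a scalar equation such freedom pays, since Halley's method has order three and needs a single division. It pays even more for two-point boundary value problems, where one linear solve can give any order (Theorem 3).

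In this work we show that the gain disappears once there are two independent variables.

- For the reaction–diffusion model and prior of [1], no one-solve scheme is better than quadratic, at almost every parameter (Theorem 1). The scheme may be tailored to that parameter by unlimited offline computation.
- For periodic semilinear equations, the best order of a translation-invariant corrector with $k$ solves is $2^k$. Newton's method is therefore optimal for every $k$ (Theorem 4).
- A likelihood needs only observations of the state. For these, in the periodic elliptic case with a predicted adjoint, the best order is $2^{k+1}$ (Theorem 5).

The first result has a geometric explanation. Two separated perturbations of the parameter interact throughout the domain before they affect the solution at a third location. In a one-solve scheme they interact only at these three locations, up to terms of finite rank. We prove that the second kind of interaction cannot reproduce the first.

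### 1.1. Related works

The analyses of residual-based correction known to us give upper bounds. Jha [2] proved a quadratic estimate with explicit constants. Singh et al. [3] bounded the mean corrected error by the mean squared prediction error. Liang and Liu [4] obtained cubic accuracy using a second linear solve, and Bacho et al. [5] iterated learned Newton-type steps.

Known order barriers count other resources. The Kung–Traub conjecture [6], recently proved (see Colbrook [7]), limits the order obtainable from a given number of evaluations of an unknown function. Castro Marín [8] treated systems in that model, and Kung [9] counted multiplications and divisions. In our setting the equation is completely known, and residual evaluations and pointwise arithmetic are free, so those bounds do not apply. We know of no earlier order barrier in terms of linear PDE solves.

Several of our ingredients are borrowed. Newton iterates are known to collect the terms of a tree expansion according to their Strahler number [10, 11]. The new step is to prove that no other choice of linear systems can supply the missing trees. Our upper bound for observations combines Newton's method with the adjoint correction of Pierce and Giles [12], and the one-dimensional construction uses Carleman linearization [13]. Probing by mixed derivatives is familiar from nonlinear inverse problems [14]. The resonances in Appendix B are complex-frequency analogues of the obstructions to normal forms [15].

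### 1.2. Layout of the paper

Section 2 fixes the model and the notion of order. Section 3 treats one linear solve. Section 4 treats several solves, observations, and costs, and Section 5 concludes. The lower bounds are proved in full in Appendices A and B.

## 2. Preliminaries

In this section we recall the first example of [1] and reduce questions of order to Taylor expansions.

### 2.1. A nonlinear reaction–diffusion model and its prior

Let $\Omega=(0,1)^2$ and $\kappa=e^m$. The forward operator $\mathcal F$ maps $m$ to the solution $u\in H^1(\Omega)$ of

$$-\nabla\cdot(\kappa\nabla u)+u^3=0, \tag{1}$$

with $u=0$ on the bottom edge, $u=1$ on the top edge, and zero flux on the sides. Let $\mathcal U_0\subset H^1(\Omega)$ consist of the functions vanishing on the top and bottom edges.

Fix $0<\gamma<1$, and let $X$ be the closure of $C^\infty(\overline\Omega)$ in $C^{0,\gamma}(\overline\Omega)$. The prior $\nu$ is any Gaussian measure with full support on $X$. The prior of [1], whose covariance is the inverse square of a Robin elliptic operator, is an example.

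We use the following standard fact.

**(Z)** A nonzero real-analytic function on a separable Banach space is nonzero almost everywhere, for every Gaussian measure with full support.

To see this, let $H_n$ be spanned by the first $n$ vectors of a Cameron–Martin basis. On each translate of $H_n$, the zero set is either everything or Lebesgue-null. Hence for almost every zero $m$, the function vanishes on all the sets $m+H_n$. Their union is dense, so there is no such $m$.

### 2.2. Correctors and their order

A corrector maps a parameter $m$ and a prediction $v$ to an approximation $\mathcal C(m,v)$ of $\mathcal F(m)$. The corrector of [1] returns the solution $u_C$ of

$$-\nabla\cdot(\kappa\nabla u_C)+3v^2u_C=2v^3 \tag{2}$$

with the boundary conditions of (1). A corrector has *order $q$* near $m_0$ if

$$\|\mathcal C(m,v)-\mathcal F(m)\|_{L^2}\le C\|v-\mathcal F(m)\|^q$$

for $(m,v)$ near $(m_0,\mathcal F(m_0))$. On the right we allow any norm in which $\mathcal F$ is differentiable. Freezing the prediction at $v=\mathcal F(m_0)$ gives

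$$\mathcal C(m_0+\varepsilon\mu,\mathcal F(m_0))=\mathcal F(m_0+\varepsilon\mu)+O(|\varepsilon|^q) \tag{3}$$

for each smooth direction $\mu$. Our lower bounds rule out even this weaker property.

## 3. Error correction with one linear solve

In this section we define a wide class of schemes containing (2), state the quadratic barrier, and show that it fails in one dimension.

### 3.1. One-solve schemes

Fix $m_0\in X$ and write $m=m_0+\mu$ with $\mu\in C_c^\infty(\Omega)$. Fix integers $p\geq1$ and $s,r\ge0$, and put $jf=(\partial^\alpha f)_{|\alpha|\le s}$. We write a linear problem for $w\in L^2(\Omega;\mathbb R^p)$ as

$$w=w_0+\mathcal G\big(a(\cdot,j\mu)\,w+b(\cdot,j\mu)\big), \tag{4}$$

under the following assumptions.

**(H1)** $\mathcal G$ is a bounded linear operator on $L^2(\Omega;\mathbb R^p)$. For compactly supported $f$ and $x\notin\operatorname{supp}f$, we have $(\mathcal Gf)(x)=\int\Gamma(x,x')f(x')\,dx'$. The derivatives $\partial_x^\alpha\partial_{x'}^\beta\Gamma$ are continuous off the diagonal for $|\alpha|,|\beta|\le s$.

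**(H2)** $w_0\in L^2\cap C^s(\Omega)$. The matrix $a(x,\eta)$ and the vector $b(x,\eta)$ vanish at $\eta=0$. They and their first two $\eta$-derivatives are of class $C^s$.

For small $\mu$ in any finite-dimensional subspace, a Neumann series solves (4).

Variational problems whose coefficients depend locally on $m$ have this form. Let $\mathcal A$ be the invertible operator at $m_0$, including its boundary conditions. Let $D$ list the components of the unknown and those derivatives that enter the weak form. Then $w$ is $D$ applied to the solution, and $\mathcal G=D\mathcal A^{-1}D^*$. For elliptic problems, the kernel condition expresses interior regularity.

**Definition 1.** A *one-solve scheme at $m_0$* is a distribution-valued map $\mathcal S(\mu)=\Lambda(\theta(\mu),\mu)$, where $\theta(\mu)\in\mathbb R^r$, with two properties.

1. When $\mu$ is restricted to any finite-dimensional subspace, $\theta$ is $C^2$ near $0$, and $\langle\Lambda,\varphi\rangle$ is $C^2$ near $(\theta(0),0)$ for each $\varphi\in C_c^\infty(\Omega)$.
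2. Outside $\operatorname{supp}\mu$, we have $\Lambda(\theta(0),\mu)=\Psi(\cdot,jw)$, where $w$ solves (4). The function $\Psi$ and its first two derivatives in the second argument are continuous.

The scalars $\theta$ may enter the linear problem and the post-processing in any twice differentiable way. They may be outputs of networks of any size, or exact reduced basis coefficients of $\mathcal F(m)$. Every ingredient may depend arbitrarily on $m_0$, and $\mathcal G$ need not invert a differential operator.

By interior Schauder estimates, (2) is a one-solve scheme with $w=(u_C,\nabla u_C)$ and $s=0$. This is true for a frozen prediction, and also for a smooth reduced basis neural operator $v=\sum_l\theta_l v_l$ with $v_l\in H^1(\Omega)$.

### 3.2. The quadratic barrier

**Theorem 1 (One solve gives at most second order).** *There is a Borel set $\mathcal N\subset X$, null for every Gaussian measure with full support on $X$, with the following property. For every $m_0\notin\mathcal N$ and every one-solve scheme $\mathcal S$ at $m_0$, there are $\mu,\varphi\in C_c^\infty(\Omega)$ such that*

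$$\liminf_{\varepsilon\to0}\ \varepsilon^{-2}\,\big|\langle\mathcal S(\varepsilon\mu)-\mathcal F(m_0+\varepsilon\mu),\varphi\rangle\big|>0 .$$

We outline the argument here and give the proof in Appendix A. Perturb $m_0$ at two points and read the second derivative of the output at a third. With $N$ choices for each point, this gives an array of $N^3$ numbers. For a one-solve scheme, the array is a limit of values of a polynomial map of $O(N^2)$ variables. Its entries therefore satisfy a polynomial relation when $N$ is large. For (1), the array contains a further term whose entries satisfy no such relation at generic $m_0$.

Priors concentrated on smooth functions are allowed, so the theorem also covers schemes that need derivatives of $m_0$. The obstruction is present for typical prediction errors and in the Bochner norms used for training.

**Corollary 2 (Typical prediction errors).** *Let $\mathcal C:X\times H^1(\Omega)\to L^2(\Omega)$ be a $C^2$ corrector of order two near every parameter. Suppose that $\mu\mapsto\mathcal C(m_0+\mu,\mathcal F(m_0))$ is a one-solve scheme for $\nu$-almost every $m_0$. Then, for almost every $e$ under any Gaussian measure with full support on $\mathcal U_0$,*

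$$\liminf_{\varepsilon\to0}\ \varepsilon^{-2}\,\mathbb E_{M\sim\nu}\big\|\mathcal C(M,\mathcal F(M)+\varepsilon e)-\mathcal F(M)\big\|_{L^2}>0 .$$

*Proof.* Put $H(m,e)=\mathcal C(m,\mathcal F(m)+e)-\mathcal F(m)$. Both $H$ and $\partial_eH$ vanish whenever $e=0$. With $e_\mu=D\mathcal F(m_0)\mu\in\mathcal U_0$, the error in (3) is therefore

$$\tfrac12\varepsilon^2\,\partial_e^2H(m_0,0)(e_\mu,e_\mu)+o(\varepsilon^2).$$

By Theorem 1, the quadratic map $e\mapsto\partial_e^2H(m_0,0)(e,e)$ is nonzero on $\mathcal U_0$ for almost every $m_0$. Now apply (Z), Fubini's theorem, and Fatou's lemma. ∎

### 3.3. Absence of a barrier in one dimension

**Theorem 3 (Arbitrary order on an interval).** *Consider (1) on $(0,1)$ with smooth $m$, $u(0)=0$ and $u(1)=1$. For every integer $q\ge1$, there is a corrector using one linear solve whose error in the maximum norm is $O(\varepsilon^{q+1})$, where $\varepsilon=\|v-u\|_{C^2}$.*

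*Proof.* Let $e=u-v$, $f=\kappa e'$ and $R=-(\kappa v')'+v^3$. Then

$$e'=f/\kappa,\qquad f'=R+3v^2e+3ve^2+e^3 .$$

Let $Y(e,f)=(e^if^l)_{i+l\le q}$. Differentiate these monomials and discard the terms of degree greater than $q$ in $(e,f)$. This gives $Y'=KY+O(\varepsilon^{q+1})$, where the entries of $K$ are polynomials in $\kappa^{-1}$, $v$ and $R$.

Solve the linear system $\Phi'=K\Phi$ with $\Phi(0)=I$. Let $\hat e(x,\tau)$ be the component of $\Phi(x)Y(-v(0),\tau)$ corresponding to the monomial $e$. By variation of constants,

$$e(x)=\hat e(x,f(0))+O(\varepsilon^{q+1}).$$

We choose $\tau$ as the small root of the scalar polynomial equation $\hat e(1,\tau)=1-v(1)$.

When $v=u$, we have $R=0$, and the equations for monomials of degree at least two involve no lower degrees. Thus $h=\partial_\tau\hat e(\cdot,0)$ solves $(\kappa h')'=3u^2h$ with $h(0)=0$ and $(\kappa h')(0)=1$. It follows that $h(1)>0$. For small $\varepsilon$, the root therefore exists, depends smoothly on the data, and equals $f(0)+O(\varepsilon^{q+1})$.

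The output $v+\hat e(\cdot,\tau)$ has the stated accuracy. It satisfies Definition 1 on the interval, with $w=\Phi$, $s=1$ and $\theta=\tau$. ∎

## 4. Error correction with several linear solves

In this section we determine the optimal order for any number of solves in a periodic setting, first for the state and then for observations.

### 4.1. Correctors with $k$ solves

On the torus $(\mathbb R/2\pi\mathbb Z)^d$, $d\ge2$, with normalized measure, consider

$$Lu+g(u,m)=0. \tag{5}$$

Here $g$ is smooth, and either $L=-\Delta$ or $L=\partial_1-\partial_2^2-\dots-\partial_d^2$. In the second case the first variable is time, and a solve means a space–time solve. Assume that at some pair of constants $(u_0,m_0)$,

$$g=0,\qquad c:=g_u>0,\qquad g_m\ne0,\qquad g_{uu}\ne0 .$$

Examples are $g=u^3-m$ at $(1,1)$ and $g=e^mu^3-1$ at $(1,0)$. The implicit function theorem defines a smooth forward operator $\mathcal F$ near $m_0$ in $H^\sigma$, for any $\sigma>d/2$. We measure prediction errors in this norm.

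**Definition 2.** A *$k$-solve corrector* is a finite sequence of instructions, each of which forms new fields from the inputs and the fields already formed. There are three kinds of instruction, and at most $k$ may be of the third kind.

- **(L)** Apply a smooth function pointwise to existing fields and finitely many of their derivatives.
- **(F)** Apply a Fourier multiplier with finitely many nonzero modes.
- **(S)** Solve a square linear system $\sum_\alpha a_\alpha\partial^\alpha w=b$, of any size and order, in which the entries of $a_\alpha$ and $b$ are existing fields.

We require each system to have a unique smooth solution at the constant base inputs, such as $(m,v)=(m_0,u_0)$. We also require all fields to be smooth in $(x,t)$ for small $t$ when $m=m_0+\sum_i t_i\mu_i$, with smooth $\mu_i$ and the other inputs frozen.

Thus residual evaluations and averages are free. So are translation-invariant Fourier neural operators of any size with smooth activations. A chain of solves in which each right-hand side depends linearly on the earlier solutions is a block triangular system, and it counts as one solve.

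### 4.2. The barrier for the state

**Theorem 4 (Optimality of Newton's method).** *For every $k\ge0$ and every $k$-solve corrector $\mathcal C$ for (5), there is a smooth $\mu$ such that*

$$\liminf_{\varepsilon\to0}\ |\varepsilon|^{-2^k}\,\|\mathcal C(m_0+\varepsilon\mu,u_0)-\mathcal F(m_0+\varepsilon\mu)\|_{L^2}>0 .$$

*The order $2^k$ is attained by $k$ Newton steps.*

*Proof.* The lower bound is proved in Appendix B. For the upper bound, let $u=\mathcal F(m)$. A Newton step $v\mapsto v_+$ satisfies

$$(L+g_u(v,m))(v_+-u)=g(u,m)-g(v,m)-g_u(v,m)(u-v).$$

The right side is $O(\|v-u\|_{H^\sigma}^2)$ in $H^\sigma$. Near the base point, the operator on the left has a uniformly bounded inverse on $H^\sigma$. Each step therefore squares the error. ∎

### 4.3. The barrier for observations

Let $L=-\Delta$ and consider an observation $\mathcal O(m)=\int\ell\,\mathcal F(m)$ with a smooth weight $\ell$. Its adjoint $Z(m)$ solves $(L+g_u(\mathcal F(m),m))Z=\ell$. The corrector now receives $(m,v,z,\ell)$, where $z$ is a prediction of $Z(m)$, and returns a number.

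**Theorem 5 (Optimal order for observations).** *For every $k\ge0$, some $k$-solve corrector approximates $\mathcal O(m)$ with error*

$$O\Big(\big(\|v-\mathcal F(m)\|_{H^\sigma}+\|z-Z(m)\|_{H^\sigma}\big)^{2^{k+1}}\Big).$$

*This order cannot be improved, even for $\ell=1$. For every $k$-solve corrector $\mathcal C$, there is a smooth $\mu$ such that*

$$\liminf_{\varepsilon\to0}\ |\varepsilon|^{-2^{k+1}}\Big|\mathcal C(m_0+\varepsilon\mu,u_0,1/c,1)-\int\mathcal F(m_0+\varepsilon\mu)\Big|>0 .$$

*Proof.* The lower bound is proved in Appendix B. For the upper bound, apply Newton's method to the state and adjoint equations together. A step is the single linear system

$$(L+g_u)v_+=g_uv-g,\qquad (L+g_u)z_++g_{uu}\,z\,(v_+-v)=\ell, \tag{6}$$

with $g$ and its derivatives evaluated at $(v,m)$. It is block triangular with invertible diagonal blocks, so each step squares the joint error, as in Theorem 4.

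Let $e$ and $f$ be the errors of the final pair $(v,z)$, and return $\int\big[\ell v-z(Lv+g(v,m))\big]$. By the adjoint equation, this differs from $\mathcal O(m)$ by

$$-\int f\,\big(L+g_u(\mathcal F(m),m)\big)e+O(\|e\|_{H^\sigma}^2). \tag{7}$$

The error is therefore squared once more. ∎

### 4.4. Discussion of computational costs

By Theorem 4, order $q$ for the state requires $\lceil\log_2q\rceil$ solves. In particular, the second solve in third-order methods cannot be replaced by any of the other instructions. Learned components may still reduce the constant in front of $\varepsilon^{2^k}$.

For likelihood evaluation, a predicted adjoint saves one solve in our count. With $n_y$ observations, (6) needs one factorization and $1+n_y$ back-substitutions, and it gives fourth order. If the adjoint is not updated, (7) still gives third order from the Newton solve alone.

Our barriers count solves and are not bounds on arithmetic work, since a factorization can be reused. They also concern schemes whose size is fixed independently of the mesh. On a fixed mesh, sufficiently many scalars $\theta$ could encode the whole solution.

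## 5. Conclusion and Outlook

The quadratic error reduction of [1] is the best that one linear solve can give for its reaction–diffusion model, at almost every parameter. For periodic semilinear problems in at least two variables, each further solve can double the order and can do no more. In the elliptic case, observations gain exactly one additional doubling from a predicted adjoint.

The lower bounds for $k\ge2$ and for observations are proved only for translation-invariant correctors near a constant state. Extending them to variable backgrounds on bounded domains remains open. So does the corresponding question for the hyperelastic model of [1], where the nonlinearity acts on the gradient.

## Appendix A. The full proof of Theorem 1

Let $\varphi_x^\delta$ be a standard mollifier of radius $\delta$ centered at $x$. Given $3N$ distinct points $x_i,y_j,z_k\in\Omega$, $1\le i,j,k\le N$, associate with a map $\mathcal S$ the array

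$$\mathbf T^\delta[\mathcal S]_{ijk}=\big\langle D^2\mathcal S(0)(\varphi_{x_i}^\delta,\varphi_{y_j}^\delta),\varphi_{z_k}^\delta\big\rangle .$$

Let $\mathcal D_\rho\subset\mathbb R^{N\times N\times N}$ be the cone of arrays

$$\sum_{l=1}^\rho\big(A^l_{ij}B^l_{ik}+\hat A^l_{ij}\hat B^l_{jk}+\check A^l_{ik}\check B^l_{jk}\big).$$

It is closed under multiplication by real scalars, and $\mathcal D_\rho+\mathcal D_{\rho'}\subset\mathcal D_{\rho+\rho'}$.

**Lemma A.1.** *For each one-solve scheme there is a $\rho$, independent of $N$ and of the points, such that $\operatorname{dist}(\mathbf T^\delta[\mathcal S],\mathcal D_\rho)\to0$ as $\delta\to0$.*

*Proof.* Apply the chain rule to $\Lambda(\theta(\mu),\mu)$. The terms containing derivatives of $\theta$ group into at most $3r$ arrays of the forms $A_iB_{jk}$, $A_jB_{ik}$ and $A_{ij}B_k$. Their sum lies in $\mathcal D_{3r}$. It remains to treat $\Lambda(\theta(0),\cdot)$.

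Take $\mu=t_1\mu_1+t_2\mu_2$, where $\mu_1=\varphi_x^\delta$ and $\mu_2=\varphi_y^\delta$ have disjoint supports. Then $a(\cdot,j\mu)$ and $b(\cdot,j\mu)$ have zero mixed derivative in $t_1,t_2$. Let $a_\alpha,b_\alpha$ be the derivatives of $a,b$ in $\eta_\alpha$ at $\eta=0$, and put $f_\alpha=a_\alpha w_0+b_\alpha$. Differentiating (4) at $t=0$ gives

$$w_i=\mathcal G\sum_\alpha f_\alpha\partial^\alpha\mu_i\quad(i=1,2),\qquad
w_{12}=\mathcal G\sum_\alpha a_\alpha\big(w_2\,\partial^\alpha\mu_1+w_1\,\partial^\alpha\mu_2\big).$$

Set $W(\xi,x)=\sum_\alpha(-\partial_x)^\alpha[\Gamma(\xi,x)f_\alpha(x)]$. As $\delta\to0$, we have $w_1\to W(\cdot,x)$ locally in $C^s$ away from $x$, and likewise for $w_2$. Hence, in $C^s$ near a third point $z$,

$$w_{12}(\xi)\to\sum_\alpha\Big((-\partial_x)^\alpha[\Gamma(\xi,x)a_\alpha(x)W(x,y)]+(-\partial_y)^\alpha[\Gamma(\xi,y)a_\alpha(y)W(y,x)]\Big).$$

Near $z$, the mixed derivative of the output is $\Psi'\,jw_{12}+\Psi''(jw_1,jw_2)$. By the Leibniz rule, its limit at $z$ is a sum of products of the forms $A(x,y)B(x,z)$, $A(x,y)B(y,z)$ and $A(x,z)B(y,z)$. The number of products depends only on $p$ and $s$. ∎

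We next compute the array of the forward operator. It is useful to replace $u^3$ in (1) by $\lambda u^3$, where $\lambda\ge0$. Put $J=-\nabla\cdot\kappa\nabla+3\lambda u^2:\mathcal U_0\to\mathcal U_0^*$, and define

$$E_x^\delta=J^{-1}\nabla\cdot(\varphi_x^\delta\kappa\nabla u),\qquad G_z^\delta=J^{-1}\varphi_z^\delta .$$

**Lemma A.2.** *As $\delta\to0$, these functions converge to limits $E_x,G_z$, locally in $C^1$ away from their poles. For distinct $x,y,z$,*

$$\int uE_x^\delta E_y^\delta G_z^\delta\ \longrightarrow\ S^\lambda(m;x,y,z):=\int uE_xE_yG_z ,$$

*and the limit is real-analytic in $(m,\lambda)\in X\times[0,\infty)$.*

*Proof.* The residual is holomorphic in $(u,m,\lambda)$ on the complexified spaces, and $J$ is coercive at real points with $\lambda\geq0$. Thus $u$ and $J^{-1}$ extend holomorphically and boundedly to a complex neighborhood of any such point. We take it small enough that $\operatorname{Re}\kappa$ has a positive lower bound. All estimates below are uniform on this neighborhood.

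Fix $q>2/(1-\gamma)$. Since $H^1(\Omega)$ embeds in every Lebesgue space of finite exponent, $u^2$ and $u^3$ are bounded in $L^q$. The interior Schauder estimate for divergence-form systems [18, Ch. 5], with the usual interpolation of lower-order terms, gives

$$\|w\|_{C^{1,\gamma}(B')}\le C\big(\|w\|_{L^1(B)}+\|Jw\|_{L^q(B)}\big) \tag{8}$$

for $w\in H^1(B)$ and discs $B'\Subset B\Subset\Omega$. The same theory bounds $u$ locally in $C^{1,\gamma}$.

For $h\in L^q(\Omega)$, symmetry of $J$ gives

$$\int E_x^\delta h=-\int\varphi_x^\delta\kappa\nabla u\cdot\nabla J^{-1}h,\qquad \int G_z^\delta h=\int\varphi_z^\delta J^{-1}h .$$

By (8), the right sides converge uniformly for $\|h\|_{L^q}\le1$. Hence both families converge in the dual space $L^{q'}(\Omega)$. They solve $Jw=0$ away from their poles, so (8) gives local $C^1$ convergence there.

Let $w^\delta$ be either family, and let $\chi\in C_c^\infty(\Omega)$ equal one near its pole. Then

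$$J((1-\chi)w^\delta)=\nabla\cdot(\kappa w^\delta\nabla\chi)+\kappa\nabla\chi\cdot\nabla w^\delta$$

converges in $\mathcal U_0^*$, so $(1-\chi)w^\delta$ converges in $H^1(\Omega)$. Near each pole, one factor of the integrand thus converges in $L^1$ and the others converge uniformly. Elsewhere all four converge in $L^4$. The limit of the integral is a uniform limit of holomorphic functions. ∎

Write $\mathbf S^\lambda(m)=(S^\lambda(m;x_i,y_j,z_k))_{ijk}$.

**Lemma A.3.** *No nonzero homogeneous polynomial vanishes on $\{\mathbf S^1(m):m\in X\}$.*

*Proof.* Suppose that the homogeneous polynomial $P$ vanishes on this set.

*Step 1: removing the reaction term.* Dividing (1) by $e^t$ shows that $\mathbf S^1(m+t)=\lambda\mathbf S^\lambda(m)$ for constant $t$, with $\lambda=e^{-t}$. By homogeneity and Lemma A.2, $P(\mathbf S^0(m))=0$ for all $m\in X$.

*Step 2: passing to anisotropic coefficients.* Choose a disc $\omega\Subset\Omega$ whose closure avoids the $3N$ points. Let $A$ be a smooth, symmetric, uniformly elliptic matrix field equal to $I$ outside $\omega$. Define $u^A,E_x^A,G_z^A$ and $\mathbf S(A)$ as for $\lambda=0$, with the operator $-\nabla\cdot A\nabla$.

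The Marino–Spagnolo theorem [16] states that every bounded, symmetric, uniformly elliptic matrix field is an $H$-limit of scalar fields $\beta_nI$, with $\beta_n$ between two positive constants. We also use the standard properties of $H$-convergence under fixed ellipticity bounds [17, §1.2]:

- It is compact, local and metrizable, and it is implied by almost everywhere convergence.
- If $w_n\rightharpoonup w$ in $H^1$ and $\nabla\cdot(\beta_n\nabla w_n)$ is fixed, then $\beta_n\nabla w_n\rightharpoonup A\nabla w$ in $L^2$.

By the first property, we may take $\beta_n$ smooth and equal to one outside $\omega$. By the second, solutions of our mixed boundary value problem with fixed data converge weakly in $H^1$. They therefore converge strongly in every Lebesgue space of finite exponent.

This applies to $u^{\beta_n}$. Its gradient at each pole also converges, since it is harmonic there. Each $G_z^{\beta_n}$ is a fixed cut-off logarithm, supported away from $\omega$, plus a solution with a fixed smooth source. Each $E_x^{\beta_n}$ has the same description in terms of two cut-off dipoles, with coefficients given by $\nabla u^{\beta_n}(x)$. The singular parts lie in $L^{3/2}$ and can be given disjoint supports. Hence $\mathbf S^0(\log\beta_n)\to\mathbf S(A)$, and so $P(\mathbf S(A))=0$.

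*Step 3: changing variables.* For $\psi\in C_c^\infty(\omega)$ with $\|\partial_1\psi\|_\infty<1$, put

$$\Phi(\xi)=(\xi_1+\psi(\xi),\xi_2),\qquad A=\frac{D\Phi\,D\Phi^T}{\det D\Phi}\circ\Phi^{-1}.$$

Then $u^A,E_x^A,G_z^A$ are the compositions of $u^I,E_x^I,G_z^I$ with $\Phi^{-1}$. Moreover, $u^I=\xi_2$ and $\det D\Phi=1+\partial_1\psi$. Thus

$$\mathbf S(A)_{ijk}=\mathbf S(I)_{ijk}-\int_\omega\psi\,\xi_2\,\partial_1\big(E^I_{x_i}E^I_{y_j}G^I_{z_k}\big). \tag{9}$$

If the $N^3$ derivatives in (9) are linearly independent on $\omega$, these arrays fill a neighborhood of $\mathbf S(I)$. This forces $P=0$.

*Step 4: linear independence.* Identify $\xi$ with $\zeta=\xi_1+\mathrm i\xi_2$, and write $h^*(\eta)=\overline{h(\bar\eta)}$. Since $\Omega$ is simply connected and $\nabla u^I\neq0$,

$$E_x^I=h_x(\zeta)+h_x^*(\bar\zeta),\qquad G_z^I=f_z(\zeta)+f_z^*(\bar\zeta).$$

Here $h_x$ is meromorphic on $\Omega$ with exactly one pole, a simple pole at $x$. The function $f_z$ is $-(4\pi)^{-1}\log(\zeta-z)$ plus a holomorphic function.

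Suppose that $\sum a_{ijk}\partial_1(E^I_{x_i}E^I_{y_j}G^I_{z_k})=0$ on $\omega$. By the identity theorem, the relation persists when $\bar\zeta$ is replaced by an independent variable $\eta$ and $\partial_1$ by $\partial_\zeta+\partial_\eta$. Continue it in $\zeta$ along a loop that encloses $z_k$ and no other pole. This adds a nonzero constant to $f_{z_k}$ and changes nothing else. Subtracting the two relations gives

$$(\partial_\zeta+\partial_\eta)\sum_{i,j}a_{ijk}\big(h_{x_i}(\zeta)+h_{x_i}^*(\eta)\big)\big(h_{y_j}(\zeta)+h_{y_j}^*(\eta)\big)=0 .$$

This is an identity of meromorphic functions for $\zeta,\bar\eta\in\Omega$. At $(x_i,\bar y_j)$, the Laurent coefficient of $(\zeta-x_i)^{-2}(\eta-\bar y_j)^{-1}$ is a nonzero multiple of $a_{ijk}$. Hence every $a_{ijk}$ vanishes. ∎

**Proof of Theorem 1.** For each $\rho\geq1$, take $N=6\rho+1$ and fix $3N$ distinct points. The cone $\mathcal D_\rho$ is the image of a polynomial map of $6\rho N^2<N^3$ variables. Hence a nonzero homogeneous polynomial $P_\rho$ vanishes on its closure. Define

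$$\mathcal N=\bigcup_\rho\{m\in X:P_\rho(\mathbf S^1(m))=0\}.$$

This set is null by Lemmas A.2 and A.3 and (Z).

Now let $\lambda=1$. For $\mu_1,\mu_2$ with disjoint supports, put $e_i=D\mathcal F(m_0)\mu_i$. Differentiating (1) gives $Je_i=\nabla\cdot(\mu_i\kappa\nabla u)$ and

$$J\,D^2\mathcal F(m_0)(\mu_1,\mu_2)=\nabla\cdot(\mu_1\kappa\nabla e_2+\mu_2\kappa\nabla e_1)-6ue_1e_2 .$$

Test this equation with $G_z^\delta$. By Lemma A.2, the entry of $\mathbf T^\delta[\mathcal F(m_0+\cdot)]$ at $(x,y,z)$ converges to

$$-\kappa(x)\nabla E_y(x)\cdot\nabla G_z(x)-\kappa(y)\nabla E_x(y)\cdot\nabla G_z(y)-6S^1(m_0;x,y,z).$$

The first two terms form an array in $\mathcal D_2$.

Suppose that a one-solve scheme satisfies $D^2\mathcal S(0)=D^2\mathcal F(m_0)$ on $C_c^\infty(\Omega)$. By Lemma A.1, there is a $\rho$, independent of $N$, such that $\mathbf S^1(m_0)\in\overline{\mathcal D_\rho}$. Taking $N=6\rho+1$ shows that $m_0\in\mathcal N$.

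For $m_0\notin\mathcal N$, polarization therefore gives $\mu,\varphi$ such that $h(\varepsilon)=\langle\mathcal S(\varepsilon\mu)-\mathcal F(m_0+\varepsilon\mu),\varphi\rangle$ has $h''(0)\ne0$. Its first nonzero Taylor coefficient has order at most two, which proves the theorem. ∎

## Appendix B. The full proofs of the lower bounds in Theorems 4 and 5

Define the polynomial $Q$ on $\mathbb C^d$ by $(L+c)e^{\zeta\cdot x}=Q(\zeta)e^{\zeta\cdot x}$. It has no zeros on $\mathrm i\mathbb Z^d$, and it is irreducible because $d\ge2$ and $c\neq0$. For vectors $\zeta_1,\dots,\zeta_n$ and $S\subset[n]=\{1,\dots,n\}$, write $\zeta_S=\sum_{i\in S}\zeta_i$.

A *forest* on a finite set $I$ is a family of nonempty subsets, any two of which are nested or disjoint. It is a *binary tree* if it contains $I$ and each non-singleton member is the disjoint union of two members, called its children. Binary trees are exactly the forests of the maximal size $2|I|-1$.

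The *Strahler number* $\operatorname{str}(T)$ is the largest $h$ for which $T$ contains a complete binary pattern with $h$ levels. Such a pattern consists of sets $S_a$, indexed by binary words of length less than $h$, where $S_{a0}$ and $S_{a1}$ are disjoint subsets of $S_a$. The empty forest has Strahler number zero.

Let $\mathscr R_T$ be the ring of rational functions

$$\frac{P\big((\zeta_i)_{i\in I}\big)}{\prod_{S\in T}P_S(\zeta_S)},$$

where $P$ is any polynomial and the $P_S$ are any nonzero polynomials on $\mathbb C^d$.

Take $m=m_0+\sum_i t_ie^{\zeta_i\cdot x}$ with $\zeta_i\in\mathrm i\mathbb Z^d$, and freeze the other inputs. For a field $w$, let $w_I$ be the derivative $\prod_{i\in I}\partial_{t_i}w$ at $t=0$. Complex directions are understood by multilinear extension. If $w_I=\sigma_I[w]e^{\zeta_I\cdot x}$, we call $\sigma_I[w]$ its *symbol*.

**Lemma B.1.** *The exact solution has the symbols*

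$$\sigma_I[u]=\sum_{T\ni I}c_T\prod_{S\in T}Q(\zeta_S)^{-1}, \tag{10}$$

*where the sum is over forests on $I$ containing $I$, and the $c_T$ are constants. For a binary tree, $c_T=(-g_{uu})^{|I|-1}(-g_m)^{|I|}\ne0$.*

*Proof.* Differentiating (5) gives

$$Q(\zeta_I)\sigma_I[u]=-\sum_{K,\pi}\big(\partial_u^{|\pi|}\partial_m^{|K|}g\big)\prod_{B\in\pi}\sigma_B[u].$$

Here $K\subset I$ and $\pi$ is a partition of $I\setminus K$, with the case $\pi=\{I\}$ excluded. Induction gives (10), with the blocks of $\pi$ as the maximal proper members of $T$. ∎

**Lemma B.2.** *Given a corrector, let $\mathcal K$ be a finite set containing $0$ and the supports of its multipliers. Suppose that $\zeta_S\notin\mathcal K$ for all nonempty $S\subset[n]$. Then every field formed with at most $k$ solves has symbols*

$$\sigma_I[w]\in\sum_{T\text{ on }I,\ \operatorname{str}(T)\le k}\mathscr R_T .$$

*If instead $\zeta_{[n]}=0$, with the other conditions unchanged, the same holds with forests that do not contain $[n]$.*

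*Proof.* At the base inputs all fields are constant, by uniqueness and translation invariance. The inputs have symbols $0$ or $1$ for nonempty $I$. We use induction over the instructions.

An instruction (F) gives zero symbols for nonempty $I$. An instruction (L) multiplies symbols by polynomials and takes products over partitions of $I$. The Strahler number of a union of forests on disjoint sets is the maximum of their Strahler numbers, so the bound is preserved.

For (S), let $A(\zeta)$ be the matrix symbol of the system at the base inputs. By uniqueness, it is invertible on $\mathrm i\mathbb Z^d$. Differentiation gives

$$A(\zeta_I)\sigma_I[w]=\sigma_I[b]-\sum_{\emptyset\ne K\subset I}\sum_\alpha\sigma_K[a_\alpha]\,\zeta_{I\setminus K}^\alpha\,\sigma_{I\setminus K}[w],$$

and inversion contributes the denominator $\det A(\zeta_I)$.

Suppose that the symbols of $a_\alpha$ and $b$ need only forests of Strahler number at most $h$. Iterating the recursion produces forests made of a chain $I=I_0\supsetneq\dots\supsetneq I_l$ and of forests attached on the disjoint sets $I_0\setminus I_1,\dots,I_{l-1}\setminus I_l,I_l$. Each attached forest has Strahler number at most $h$.

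A pattern with $h+2$ levels would contain two disjoint sets, each at the top of a pattern with $h+1$ levels. One of the two is not in the chain. That set and all members below it belong to a single attached forest, which is impossible. Thus a solve raises the bound by at most one.

If $\zeta_{[n]}=0$, multipliers and inverse symbols act on $\sigma_{[n]}$ as constant matrices. No denominator is then needed for $[n]$. ∎

The next lemma shows that a binary tree cannot be assembled from other forests. It is where $d\ge2$ is essential.

**Lemma B.3.** *For each binary tree $T$ on $I$, there is a complex-linear map $\operatorname{Res}_T$, from rational functions to a field of meromorphic germs, such that*

$$\operatorname{Res}_T\prod_{S\in T}Q(\zeta_S)^{-1}=1,\qquad \operatorname{Res}_T\mathscr R_{T'}=0\quad\text{for every forest }T'\not\supset T\text{ on }I .$$

*Proof.* *Step 1: a resonant point.* We choose regular points $p_S$ of $\{Q=0\}$ for $S\in T$, working down from $I$. Put $H_S=\ker dQ(p_S)$. Whenever $U$ has children $A,B$, we require that $p_U=p_A+p_B$ and that $H_U,H_A,H_B$ are pairwise distinct.

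In the elliptic case, $Q(\zeta)=c-\zeta\cdot\zeta$. Take real vectors of length $\sqrt c$ in a fixed plane, with the children at angles $\pm\pi/3$ to their parent.

In the parabolic case, take $p_S=(a_S^2-c,a_S,0,\dots,0)$ with $a_I$ real. Let $a_A,a_B$ be the roots of $a^2-a_Ua-c/2$. Then $p_U=p_A+p_B$. The numbers $a_U,a_A,a_B$ are distinct, and so are the hyperplanes.

This determines a point $p=(p_{\{i\}})_{i\in I}$.

*Step 2: the residue.* Enumerate $T$ as $S_1=I,S_2,\dots,S_N$, so that $S_{2l}$ and $S_{2l+1}$ are the children of an earlier member. Put $\tau_j=Q(\zeta_{S_j})$.

As linear coordinates, take $\zeta_I$ and the vectors $\zeta_{S_{2l}}$. The Jacobian of $(\tau_j)$ at $p$ is then block triangular. Its diagonal blocks are $dQ(p_I)$ and the pairs $(dQ(p_A),-dQ(p_B))$, all of full row rank. The $\tau_j$ therefore extend to holomorphic coordinates at $p$.

Define $\operatorname{Res}_T$ by taking the Laurent coefficient of $\tau_1^{-1}$, then that of $\tau_2^{-1}$, and so on. At each stage the coefficients are meromorphic germs in the remaining coordinates. The first assertion is immediate.

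*Step 3: two submersions.* Let $V_j$ be the germ at $p$ of the manifold $\{\tau_1=\dots=\tau_j=0\}$. Given $T'\not\supset T$, let $j$ be the first index with $S_j\notin T'$. We claim the following.

(a) For $S\in T$, the map $\zeta\mapsto\zeta_S$ is a submersion from $V_N$ to $\{Q=0\}$.

(b) For $S\in T'\setminus\{S_1,\dots,S_{j-1}\}$, it is a submersion from $V_j$ to $\mathbb C^d$.

Tangent vectors of $V_N$ are families $\delta_S\in H_S$ with $\delta_U=\delta_A+\delta_B$ at each branching. Any two of $H_U,H_A,H_B$ span $\mathbb C^d$. Hence any one of these three vectors can be prescribed and the other two chosen accordingly. Propagating through the tree from $S$ proves (a).

For (b), consider the partition of $I$ generated by $S_1,\dots,S_j$. Suppose that some cell contains indices $i\in S$ and $i'\notin S$. Adding a vector to $\zeta_i$ and subtracting it from $\zeta_{i'}$ preserves $V_j$ and moves $\zeta_S$ arbitrarily. This proves (b) in that situation, which includes the case $j=1$.

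Otherwise $j\geq2$ and $S$ is a union of cells. Let $l$ be the largest odd number less than $j$. Then $T'$ contains $S_1,\dots,S_l$, and each non-minimal set in this list is the union of two children in the list. Since $T'$ is a forest and $S$ is not in the list, $S$ is a proper subset of a minimal set $U$ of the list. Being a union of cells, $S$ must be one of $A=S_{l+1}$ and $B=S_{l+2}$, and these are the children of $U$. As $S\notin\{S_1,\dots,S_j\}$, we have $S_j=A$ and $S=B$.

Write any given vector as $\delta_U-\delta_A$, with $\delta_U\in H_U$ and $\delta_A\in H_A$. By (a), some tangent vector of $V_N$ has $U$-component $\delta_U$. Transfer a vector between an index of $A$ and an index of $B$ to make its $A$-component equal to $\delta_A$. The components for $S_1,\dots,S_{j-1}$ do not change. The result is tangent to $V_j$ and has the given vector as its $B$-component. This proves (b).

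*Step 4: vanishing.* Let $f\in\mathscr R_{T'}$. For $i<j$, remove all factors $Q$ from $P_{S_i}$. Since $Q$ is irreducible, the remaining polynomial does not vanish identically on any open piece of $\{Q=0\}$. By (a), its composition with $\zeta\mapsto\zeta_{S_i}$ is nonzero on $V_N$, and hence on $V_j$. By (b), none of the other denominators vanishes identically on $V_j$. Thus

$$f=\frac{f_0}{(\tau_1\cdots\tau_{j-1})^{n_0}\,h},$$

with $f_0,h$ holomorphic and $h|_{V_j}\not\equiv0$. The first $j-1$ residues produce a holomorphic germ divided by a power of $h|_{V_{j-1}}$. This denominator is not divisible by $\tau_j$, so the next residue is zero. ∎

**Proof of the lower bound in Theorem 4.** Let $n=2^k$. If the conclusion fails, the $n$th derivative of the error at $\varepsilon=0$ vanishes for every $\mu$. By polarization, the output and the exact solution have the same symbol $\sigma_{[n]}$ at all lattice points allowed in Lemma B.2. These points are Zariski dense, so the two symbols agree as rational functions.

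Let $T$ be the binary tree on $[n]$ obtained by repeated halving. Then $\operatorname{str}(T)=k+1$. By Lemmas B.2 and B.3, $\operatorname{Res}_T$ annihilates the symbol of the output. The only forest containing $T$ is $T$ itself, so $\operatorname{Res}_T$ maps (10) to $c_T\neq0$. This is a contradiction. ∎

**Proof of the lower bound in Theorem 5.** Let $n=2^{k+1}$ and impose $\zeta_n=-\zeta_{[n-1]}$. If the conclusion fails, the same argument shows that the output and $\int\mathcal F$ have equal symbols, as rational functions of $\zeta_1,\dots,\zeta_{n-1}$.

For a proper nonempty $S\subset[n]$, let $S^\circ$ be whichever of $S$ and $S^c$ omits $n$. Then $\zeta_S=\pm\zeta_{S^\circ}$. For a forest $T'$ on $[n]$, the sets $S^\circ$ with $S\in T'\setminus\{[n]\}$ form a forest $T'^\circ$ on $[n-1]$.

Let $T$ be obtained from $[n]$ by repeated halving, with halves $A$ and $B\ni n$. Only $A$ and $B$ are identified by the operation $\circ$. Hence $T^\circ$ has $2n-3$ members and is a binary tree on $[n-1]$.

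Suppose that $T'^\circ\supset T^\circ$. Then $T'$ contains $A$ or $B$. If it contains $A$, it also contains every $S\in T$ with $S\subsetneq A$, because $S^c$ is neither disjoint from $A$ nor nested with it. The same holds for $B$. It follows that $\operatorname{str}(T')\ge k+1$. If $T'$ contains $A$, $B$ and $[n]$, it also follows that $T'=T$.

Multiply both symbols by $Q(\zeta_A)$ and apply $\operatorname{Res}_{T^\circ}$. For the output this gives zero, by Lemmas B.2 and B.3 and the preceding paragraph.

In (10), the factor for $[n]$ is $1/c$, and $Q$ is even. If a forest lacks $A$ or $B$, the multiplication leaves its term with no denominator belonging to $A$, so its residue is zero. Among the other forests, only $T$ contributes. Its residue is $c_T/c\ne0$, which is a contradiction. ∎
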